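\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\cV}{cV}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Proj}{Proj}

\title{Computing the cosine measure relative to a subspace:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

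\begin{document}
\maketitle

\begin{abstract}
The \emph{cosine measure} describes the largest angular gap left by a set of directions.
Audet, Hare and Jarry-Bolduc defined it relative to a subspace and gave a deterministic algorithm for the measure and the cosine vectors of a finite set relative to its span.
This paper gives a short proof of their correctness theorem, based on one inequality that restates the definition.
The proof quotes no separation theorem and no theory of polytopes, and it works for an arbitrary subspace.
One output of the original algorithm needs a correction when the measure is negative, and the affected inputs are identified exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

A set of vectors \emph{positively spans} a subspace when its nonnegative combinations fill that subspace~\cite{Davis}.
Such sets supply the search directions of \emph{direct-search methods}, whose convergence analysis grades them by their \emph{cosine measure}~\cite{CSV,KLT}.
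Algorithms for this quantity were given by Hare and Jarry-Bolduc~\cite{HJ} and by Regis~\cite{Regis}.
Audet, Hare and Jarry-Bolduc~\cite{AHJ} introduced the \emph{cosine measure relative to a subspace}.
Their main theorem \cite[Theorem 40]{AHJ} states that the measure of a finite set relative to its span, together with all cosine vectors, is found by enumerating bases if the set positively spans its span, and by a convex relaxation otherwise.
Its proof rests on nine auxiliary statements (numbers 17, 18, 22, 33 and 35--39 in the revised version of \cite{AHJ}, whose numbering we follow). The first of them is a quoted separation theorem.

There are also geometric approaches.
For positive spanning sets, Hare and Sun \cite[Section 3]{HS} convert the problem into the maximization of the norm over a polytope, recall that the maximum occurs at a vertex, and then match vertices with bases.
Forstater and Strohmer \cite[Lemma 5.1]{FS} use strict separation to identify the measure with the least facet height of the convex hull.
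Earlier, Ramdas and Pe\~na \cite[Propositions 1 and 3]{RP} studied the negative of the relative measure under the name \emph{affine margin}. They expressed it as a distance or an inradius by means of the minimax and separation theorems.
A proof of the whole theorem along these lines needs a reformulation, the description of vertices or facets by bases, and a theorem of the alternative for the sets that are not positively spanning.

Our goal is a complete proof that needs none of this preparation.
We write the definition as an inequality valid on the whole subspace, and apply it directly.
Only linear algebra, the extreme value theorem and the vanishing of a derivative at a minimum are assumed.
The saving is clearest in the central step, Lemma~\ref{lem:active}.
In \cite{AHJ,HJ}, a perturbed cosine vector is pulled back to the unit sphere, which leads to a separate lemma and a case analysis on its norm.
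In the polytope approach, a perturbation is hidden in the quoted fact that an extreme point is determined by its active constraints, and the reformulation comes on top of it.
Here the perturbation is the entire argument.

The individual devices are not new.
Moving orthogonally to the active set comes from \cite[Proposition 17]{HJ} and is standard in linear programming.
The formula for $\gamma_B$ is due to N{\ae}vdal \cite[Lemma 1]{Naevdal}.
For a positive measure, our inequality is the comparison of support functions used in \cite[Appendix]{KR} and \cite{FS}, and it underlies the reformulation in \cite{HS}.
Minimizing a sum of exponentials is a known way to prove theorems of the alternative \cite[Section 2.2]{BL}.
The contribution is a proof in which these few steps suffice.

One qualification is necessary.
As printed, the algorithm of \cite{AHJ} returns too many cosine vectors when the measure is negative and the span has dimension at least two.
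We prove the printed statement for all other inputs, and a corrected statement for every input.
The formulas for the measure itself need no change.

Section~\ref{sec:prel} fixes the notation and states the inequality.
Section~\ref{sec:properties} derives two lemmas from it, and Section~\ref{sec:algo} presents the algorithm and proves the theorem.
Section~\ref{sec:further}, which the main proof does not use, applies the same inequality to other results of \cite{AHJ}.
Section~\ref{sec:conclusion} gives a summary.

\section{Notation and preliminaries}\label{sec:prel}

Throughout, $L\neq\{\zero\}$ is a linear subspace of $\R^n$ and $\Proj_L$ is the orthogonal projection onto it.
We write $\one$ for a vector of ones, $e_i$ for a coordinate vector and $\cl$ for closure.
A finite set of vectors $B$ is identified with the matrix having these columns. Its Gram matrix is $\G(B)=B^\top B$, and $\dagger$ denotes the Moore--Penrose pseudoinverse.
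For a set $D$ of nonzero vectors, $\widehat D=\{d/\|d\|:d\in D\}$.

\begin{definition}[positive span]
The \emph{positive span} $\pspan(D)$ of $D\subseteq\R^n$ is the set of all finite linear combinations of vectors of $D$ with nonnegative coefficients.
\end{definition}

\begin{definition}[cosine measure relative to $L$ \cite{AHJ}]
For a nonempty set $D\subseteq\R^n$ of nonzero vectors, the \emph{cosine measure relative to $L$} is
\[
\cm_L(D)=\min_{u\in L,\ \|u\|=1}\ \sup_{d\in D}\frac{d^\top u}{\|d\|}.
\]
The vectors attaining the minimum form the \emph{cosine vector set} $\cV_L(D)$.
We write $\cm_D(D)$ and $\cV_D(D)$ when $L=\spann(D)$, and $\cm(D)$ when $L=\R^n$.
\end{definition}

Given a nonempty bounded set $S\subseteq L$, put
\[
h(x)=\sup_{d\in S}d^\top x
\qquad\text{and}\qquad
c=\min_{u\in L,\ \|u\|=1}h(u).
\]
The minimum exists because $h$ is Lipschitz continuous.
A unit vector $u\in L$ with $h(u)=c$ is called \emph{optimal}.
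For $S=\widehat D$ and $L=\spann(D)$, we have $\pspan(S)=\pspan(D)$ and $c=\cm_D(D)$, and the optimal vectors are the cosine vectors.
Since $h(tx)=t\,h(x)$ for $t\geq0$,
\begin{equation}\label{eq:key}
h(x)\ \geq\ c\,\|x\|\qquad\text{for all }x\in L.
\end{equation}

\section{Two properties of a finite subset of a subspace}\label{sec:properties}

The first property is the classical criterion for positive spanning \cite[Theorem 3.1]{Davis}.

\begin{lemma}\label{lem:sign}
Let $S\subseteq L$ be nonempty and finite. Then $\pspan(S)=L$ if and only if $c>0$.
\end{lemma}

\begin{proof}
($\Rightarrow$) Write an optimal $u$ as $\sum_d\lambda_d d$ with $\lambda_d\geq0$. Then $1=\sum_d\lambda_d\,d^\top u\leq c\sum_d\lambda_d$, so $c>0$.

($\Leftarrow$) Let $y\in L$. By \eqref{eq:key}, for $x\in L$,
\[
F(x):=\sum_{d\in S}\exp(d^\top x)-y^\top x\ \geq\ \exp(c\|x\|)-\|y\|\,\|x\|.
\]
The right side tends to infinity with $\|x\|$, so $F$ has a minimizer $x$ on $L$.
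The gradient at $x$ lies in $L$ and is orthogonal to $L$, so it vanishes. That is, $y=\sum_d\exp(d^\top x)\,d\in\pspan(S)$.
\end{proof}

The second property explains why it is enough to look at bases.

\begin{lemma}\label{lem:active}
Let $S\subseteq L$ be nonempty and finite with $c>0$, and let $u$ be optimal. Then the \emph{active set} $A=\{d\in S:d^\top u=c\}$ spans $L$.
\end{lemma}

\begin{proof}
Otherwise, take a nonzero $v\in L$ orthogonal to $A$, with its sign chosen so that $u^\top v\geq0$.
Shorten $v$ until the finitely many strict inequalities $d^\top u<c$, $d\in S\setminus A$, remain true at $u+v$.
Then $h(u+v)=c$ while $\|u+v\|>1$, contrary to \eqref{eq:key}.
\end{proof}

\section{Computing the cosine measure and the cosine vectors}\label{sec:algo}

The following is Algorithm 1 of \cite{AHJ} with one change: the bound $c^*$ in the last line is $0$ in the original.

\begin{algo}[cosine measure of $D$ relative to its span]\label{alg:main}
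The input is a nonempty finite set $D\subseteq\R^n$ of nonzero vectors.
\begin{enumerate}
\item[\textbf{0.}] Set $S=\widehat D$ and $L=\spann(D)$.
\item[\textbf{1.}] If $\pspan(S)=L$, go to Step 2. Otherwise go to Step 3.
\item[\textbf{2.}] For each basis $B\subseteq S$ of $L$, compute
\[
\gamma_B=\frac{1}{\sqrt{\one^\top\G(B)^{-1}\one}},\qquad
u_B=\gamma_B(B^\top)^\dagger\one,\qquad
h(u_B)=\max_{d\in S}d^\top u_B.
\]
Return $c^*=\min_B h(u_B)$ and $V^*=\{u_B:h(u_B)=c^*\}$, and stop.
\item[\textbf{3.}] Return $c^*=\min\{h(x):x\in L,\ \|x\|\leq1\}$ and
\[
V^*=\{u\in L:\|u\|=1,\ d^\top u\leq c^*\text{ for all }d\in S\}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
For every nonempty finite set $D\subseteq\R^n$ of nonzero vectors, Algorithm~\ref{alg:main} returns $c^*=\cm_D(D)$ and $V^*=\cV_D(D)$.
\end{theorem}

\begin{proof}
We show that $c^*=c$ and that $V^*$ is the set of optimal vectors.

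\textbf{Case (i): $\pspan(S)=L$.}
For a basis $B$ of $L$, the vector $x_B=(B^\top)^\dagger\one=B\,\G(B)^{-1}\one$ is the only solution of $B^\top x=\one$ in $L$.
As $\|x_B\|^2=\one^\top\G(B)^{-1}\one$, we have $u_B=x_B/\|x_B\|$.
Now let $u$ be optimal.
By Lemmas~\ref{lem:sign} and~\ref{lem:active}, $c>0$ and $B^\top u=c\one$ for some basis $B\subseteq S$ of $L$.
Hence $u=c\,x_B$, and so $u=u_B$.
Thus the $u_B$ are unit vectors of $L$ that include every optimal vector, and minimizing $h$ over them gives $c$ and exactly the optimal vectors.

\textbf{Case (ii): $\pspan(S)\neq L$.}
By Lemma~\ref{lem:sign}, $c\leq0$.
So \eqref{eq:key} gives $h(x)\geq c\|x\|\geq c$ on the unit ball of $L$, with equality at an optimal vector.
Hence $c^*=c$, and $V^*$ consists of the unit vectors of $L$ with $h(u)\leq c$. These are the optimal vectors.
\end{proof}

\begin{remark}[arbitrary subspaces]\label{rem:general}
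The proof uses only that $S$ is a nonempty finite subset of $L$. Its vectors may have any length, including zero.
For any nontrivial subspace $L$, replace Step 0 by $S=\Proj_L(\widehat D)$.
This leaves all dot products with vectors of $L$ unchanged, as observed in \cite[Remark 7]{AHJ}.
The algorithm therefore returns $\cm_L(D)$ and $\cV_L(D)$, whether or not $D\subseteq L$.
\end{remark}

The next proposition determines when the change in Step 3 matters.

\begin{proposition}\label{prop:printed}
Suppose that Algorithm~\ref{alg:main} reaches Step 3, and let $W=\{u\in L:\|u\|=1,\ h(u)\leq0\}$ be the set returned in \cite{AHJ}.
\begin{enumerate}
\item[(i)] If $c<0$, then the minimization in Step 3 has a unique solution, which is the only cosine vector.
\item[(ii)] $W=\cV_D(D)$ if and only if $c=0$ or $\dim(L)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A solution $x$ satisfies $c=h(x)\geq c\|x\|$, so $\|x\|=1$.
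The solutions are thus the cosine vectors. They form a nonempty convex subset of a sphere, which is a single point.

(ii) For $c=0$ we have $W=V^*$.
Let $c<0$ and let $u$ be the cosine vector.
If $\dim(L)=1$, then $W=\{u\}$ because $h(-u)>0$.
If $\dim(L)\geq2$, then $W$ contains all unit vectors of $L$ near $u$, so it is infinite.
\end{proof}

\begin{example}
For $D=\{e_1,e_2\}\subseteq\R^2$, the measure is $-1/\sqrt2$ and the only cosine vector is $-(e_1+e_2)/\sqrt2$. The set $W$ is a quarter of the unit circle.
\end{example}

Lemma~\ref{lem:active} contains \cite[Theorem 38]{AHJ}.
A comment preceding that theorem says that it extends to closed infinite sets, but finiteness cannot be dropped.

\begin{example}
Let $D=\{d\in\R^3:\|d\|=1,\ d_1d_2=0\}$. This union of two great circles is compact and positively spans $\R^3$.
For a unit vector $u$ we have $h(u)=\max\{\sqrt{1-u_1^2},\sqrt{1-u_2^2}\}$.
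Hence $c=1/\sqrt2$, and $(e_1+e_2)/\sqrt2$ is a cosine vector. Its active set is $\{e_1,e_2\}$, which spans only a plane.
\end{example}

\section{Further properties of the cosine measure relative to a subspace}\label{sec:further}

Inequality \eqref{eq:key} also gives short proofs of the structural results in \cite[Section 4]{AHJ}.
In this section $D\subseteq\R^n$ is a nonempty, possibly infinite, set of nonzero vectors, $L=\spann(D)$ and $S=\widehat D$.

\subsection{Comparing $\cm(D)$ with $\cm_D(D)$}

\begin{corollary}\label{cor:sign}
We have $\pspan(D)=\spann(D)$ if and only if $\cm_D(D)>0$.
\end{corollary}

\begin{proof}
The forward implication of Lemma~\ref{lem:sign} did not use finiteness.
If $c>0$, the open sets $\{u:d^\top u>0\}$, $d\in S$, cover the unit sphere of $L$.
Choose a finite subcover and apply Lemma~\ref{lem:sign} to the corresponding finite subset of $S$.
\end{proof}

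For finite sets, the next statement is \cite[Theorem 24]{AHJ}.

\begin{theorem}\label{thm:compare}
If $\cm(D)\neq\cm_D(D)$, then $\pspan(D)=\spann(D)\neq\R^n$.
\end{theorem}

\begin{proof}
The two measures coincide if $L=\R^n$.
If $\pspan(D)\neq L$, then $c\leq0$, so every unit vector $u\in\R^n$ satisfies $h(u)=h(\Proj_Lu)\geq c\|\Proj_Lu\|\geq c$, and again they coincide.
\end{proof}

\subsection{Sets with $\cm_D(D)=0$}

The next result corresponds to \cite[Theorem 28]{AHJ}.
The repeated reduction used there is replaced by the standard nearest-point argument for Gordan's theorem; compare \cite[Proposition 1]{RP}.
We use that the convex hull of a compact subset of $\R^n$ is compact \cite[Theorem 17.2]{Rockafellar}.

\begin{theorem}\label{thm:zero}
Suppose that $\pspan(D)\neq\spann(D)$.
Then $\cm_D(D)=0$ if and only if $\cl(\widehat D)$ has a nonempty finite subset $V$ with $\pspan(V)=\spann(V)$.
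If $\widehat D$ is closed, in particular if $D$ is finite or compact, this holds if and only if $D$ has a nonempty finite proper subset with the same property.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:sign} gives $c\leq0$, and replacing $S$ by its closure does not change $h$.

($\Leftarrow$) If $c<0$, an optimal vector has a negative dot product with every nonzero vector of $\pspan(V)$. This is impossible, since $\pspan(V)$ is a nontrivial subspace.

($\Rightarrow$) Let $p$ be a point of least norm in the convex hull of $\cl(S)$.
For $d\in S$, the derivative of $\|p+t(d-p)\|^2$ at $t=0$ is nonnegative, so $d^\top p\geq\|p\|^2$.
By \eqref{eq:key}, $0\leq h(-p)\leq-\|p\|^2$, so $p=\zero$.
Thus $\sum_{d\in V}\lambda_dd=\zero$ for a nonempty finite $V\subseteq\cl(S)$ and positive $\lambda_d$.
This puts $-d$ in $\pspan(V)$ for each $d\in V$, so $\pspan(V)=\spann(V)$.

For the last assertion, rescale the vectors of $V$. The resulting subset of $D$ is proper because $\pspan(D)\neq\spann(D)$.
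\end{proof}

In \cite{AHJ} it is $D$, rather than $\widehat D$, that is assumed closed. For unbounded sets this is not enough.

\begin{example}
The set $D=\{(k,1):k\in\mathbb Z\}$ is closed and spans $\R^2$.
Every nonzero vector of $\pspan(D)$ has a positive second coordinate, so no nonempty subset of $D$ positively spans its span.
Yet $\pm e_1\in\cl(\widehat D)$, so $\cm_D(D)=0$ by Theorem~\ref{thm:zero}.
\end{example}

\subsection{The gradient after a failed poll step}

Finally we recover \cite[Theorem 31(i)]{AHJ}, the subspace form of \cite[Theorem 2.8]{CSV}, by the usual Taylor estimate.

\begin{theorem}\label{thm:gradient}
Suppose that $\pspan(D)=L$ and $\Delta=\sup_{d\in D}\|d\|<\infty$.
Let $\nabla f$ be Lipschitz continuous with constant $M$ on an open set containing the closed ball of radius $\Delta$ about $x^0$.
If $f(x^0)\leq f(x^0+d)$ for all $d\in D$, then
\[
\|\Proj_L\nabla f(x^0)\|\leq\frac{M\Delta}{2\cm_D(D)}.
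\]
\end{theorem}

\begin{proof}
Let $g=\Proj_L\nabla f(x^0)$.
For $d\in D$ we have $0\leq f(x^0+d)-f(x^0)\leq g^\top d+\frac M2\|d\|^2$.
Dividing by $\|d\|$ and using \eqref{eq:key} gives $c\|g\|\leq h(-g)\leq M\Delta/2$, and $c>0$ by Corollary~\ref{cor:sign}.
\end{proof}

\begin{remark}
For symmetric $D$, \cite[Theorem 31(ii)]{AHJ} states a bound proportional to the Lipschitz constant of $\nabla^2f$.
That bound fails for $f(x)=x^2+x$, $x^0=0$ and $D=\{1,-1\}$: here $f(0)\leq f(\pm1)$ and $f''$ is constant, but $f'(0)=1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:main} follows from three uses of the inequality $h(x)\geq c\|x\|$.
The inequality forces a sum of exponentials to attain its minimum, which decides the sign of $c$.
For $c>0$ it rules out any direction of $L$ orthogonal to an active set, which justifies the enumeration of bases.
For $c\leq0$ it shows that the unit sphere may be replaced by the unit ball.
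Remark~\ref{rem:general} extends the algorithm to every nontrivial subspace, and Proposition~\ref{prop:printed} identifies the inputs on which the original formula for the cosine vectors must be amended.

\end{document}
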